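# Smoothed and tight worst-case iteration bounds for Nash fairness solutions of balanced TSP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study *Nash Fairness* (NF) solutions of the *Balanced Traveling Salesman Problem* (BTSP), which trade the total cost of a tour against its max-min distance. Nguyen, Baiou, Nguyen and Vo [10] proved that the two extreme NF solutions on $n$ vertices are reached after $O(n^4)$ weighted sum iterations. We first improve this bound for perturbed costs. If the costs are independent, with arbitrary densities on $[0,1]$ bounded by $\varphi$, the expected number of iterations is $O(n^{4/3}\varphi^{2/3}\log^{1/3}(n\varphi))$ on every Hamiltonian graph. We then prove that the worst-case number is $\Theta(n^4)$, even for complete metric instances. Both results also hold for the number of NF solutions. The lower bound $\Omega(n^4)$ extends to every randomized algorithm that finds an extreme NF solution while accessing the instance only through weighted sum subproblems, possibly with an upper bound on the max-min distance. Finally, we show that fewer than $8\log_2 n$ such subproblems suffice to find one NF solution, not necessarily extreme, for arbitrary positive costs.

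## 1 INTRODUCTION

In the Balanced Traveling Salesman Problem (BTSP) of Larusic and Punnen [6], one looks for a tour whose edge costs are as close to each other as possible. It belongs to the balanced optimization problems of Martello et al. [7].

Let $G=(V,E)$ be a Hamiltonian graph with $n\ge3$ vertices, $m$ edges and positive costs $c_e$. For a tour $H$, let $l(H)$ and $u(H)$ be its smallest and largest edge costs. Its *total cost* and *max-min distance* are
$$P(H)=\sum_{e\in H}c_e,\qquad Q(H)=u(H)-l(H).$$
Let $S$ be the set of pairs $(P(H),Q(H))$, which we call *solutions*. Following [10], $(P^*,Q^*)\in S$ is a *Nash Fairness* (NF) solution if
$$PQ^*+QP^*\ge 2P^*Q^*\qquad\forall (P,Q)\in S. \tag{1}$$
An NF solution is *efficient* (ENF) if it has the smallest $P$ among NF solutions, and *balanced* (BNF) if it has the smallest $Q$. These are the *extreme* NF solutions.

The main theorem of Nguyen, Baiou, Nguyen and Vo [10] states that Newton-based algorithms find the extreme NF solutions in $O(n^4)$ iterations. Each iteration minimizes a weighted sum of $P$ and $Q$, which is NP-hard. Their experiments never needed more than five iterations. The same authors carried the approach over to the assignment problem [9] and to general bi-objective minimization [11]. To our knowledge, $O(n^4)$ has remained the best bound in terms of $n$ for BTSP, and it was not known whether it is attained.

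Another related line of work is the smoothed analysis of Pareto sets. In the model of Beier and Vöcking [2], an adversary chooses for each cost a density bounded by $\varphi$, for example the uniform density on an interval of length $1/\varphi$. With one perturbed linear objective in $m$ binary variables and one fixed objective, the expected number of Pareto-optimal solutions is $O(m^2\varphi)$ [1]; see [3] for more objectives. These results do not apply to BTSP, because $Q$ is a nonlinear function of the same random costs as $P$. A bound of order $m^2$ would also give no improvement on [10].

In this paper, we prove three results.

- **Perturbed costs.** For independent costs with densities on $[0,1]$ bounded by $\varphi$, the algorithms of [10] need $O((m\varphi)^{2/3}\log^{1/3}(m\varphi))$ iterations in expectation (Theorem 3.5). For fixed $\varphi$, the exponent of $n$ drops from $4$ to $4/3$.
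- **Worst case.** Without perturbation, the exact order is $\Theta(n^4)$ (Theorem 4.4). No algorithm that accesses the instance only through weighted sums, even with an added constraint $Q\le q$, finds an extreme NF solution with $o(n^4)$ of them (Theorem 4.6).
- **One NF solution.** For all positive costs, some NF solution can be found with fewer than $8\log_2 n$ of these constrained subproblems (Theorem 5.1).

Section 2 recalls the algorithms of [10]. Sections 3, 4 and 5 prove the three results in this order.

## 2 NASH FAIRNESS SOLUTIONS AND WEIGHTED SUMS

For $\alpha\ge0$, let $\mathcal P(\alpha)$ be the problem of minimizing $\alpha P+Q$ over $S$. The facts in this section are from [10]. We include short proofs in the form we need.

**Lemma 2.1.**

*(i) $(P^*,Q^*)\in S$ is an NF solution if and only if it is optimal for $\mathcal P(Q^*/P^*)$.*

*(ii) If $0\le\alpha<\alpha'$ and $(P,Q)$, $(P',Q')$ are optimal for $\mathcal P(\alpha)$, $\mathcal P(\alpha')$ respectively, then $P\ge P'$ and $Q\le Q'$.*

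*Proof.* For (i), divide (1) by $P^*$. For (ii), optimality gives $\alpha(P-P')\le Q'-Q\le\alpha'(P-P')$. □

Both algorithms of [10] repeat the following *iteration*: compute an optimal solution $z_i=(P,Q)$ of $\mathcal P(\alpha_i)$, set $\alpha_{i+1}=Q/P$, and stop if $\alpha_{i+1}=\alpha_i$. **Algorithm 1** starts from $\alpha_0=1$ and returns the ENF solution. **Algorithm 2** starts from $\alpha_0=0$ and returns a BNF solution [10, Theorems 4.5 and 4.8].

**Lemma 2.2.** *If a run of either algorithm produces $z_0,\dots,z_k$, then $\alpha_0,\dots,\alpha_k$ is strictly monotone, $z_0,\dots,z_{k-1}$ are distinct, and $k+1\le m^2$. There are at most $m^2$ NF solutions.*

*Proof.* By Lemma 2.1(ii), the ratio $Q/P$ of an optimal solution does not decrease when $\alpha$ increases. Hence the weights are strictly monotone until the run stops, and $z_0,\dots,z_{k-1}$ have distinct ratios.

Solutions that are optimal for a positive weight are Pareto-optimal, so distinct ones have distinct values of $Q$. As $Q$ takes at most $\binom m2$ positive values, we get $k+1\le\binom m2+3\le m^2$. Likewise, at most $\binom m2$ NF solutions have $Q>0$. At most $m$ solutions have $Q=0$. □

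We also use a more general subproblem. For $\lambda\in[0,1]$ and $q\in[0,\infty]$, it is
$$\mathcal R(\lambda,q):\qquad \min\ \lambda P+(1-\lambda)Q\quad\text{s.t. }(P,Q)\in S,\ Q\le q .$$
Up to scaling, $\mathcal P(\alpha)$ is $\mathcal R(\alpha/(1+\alpha),\infty)$. In the mixed integer program of [10], the constraint $Q\le q$ is an upper bound on a single variable.

## 3 NUMBER OF ITERATIONS FOR PERTURBED COSTS

In this section, the costs are independent and each has a density on $[0,1]$ bounded by $\varphi\ge1$. Almost surely, the costs are positive and distinct edge sets have distinct total costs. We assume this throughout. Set
$$M=m\varphi,\quad L=\ln M>1,\quad \eta=M^{-2/3}L^{-1/3},\quad \gamma=M^{-4},\quad J=(0,1-\gamma].$$

### 3.1 Reduction to breakpoints

A weight $\beta>0$ is a *breakpoint* if $\mathcal P(\beta)$ has two distinct optimal solutions. Let $B$ be the number of breakpoints in $J$.

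**Lemma 3.1.** *The expected number of iterations of either algorithm and the expected number of NF solutions are each at most $2\,\mathbb E[B]+4$.*

*Proof.* Some cost is below $n\gamma$ with probability at most $Mn\gamma\le m^{-2}$. By Lemma 2.2, this event contributes at most $1$ to each expectation. Outside it, every tour satisfies $P-Q\ge l\ge n\gamma\ge\gamma P$, so $Q/P\in J$.

Consider a strictly monotone sequence of weights in $J$, with an optimal solution for each, and suppose these solutions are distinct. The closed interval between two consecutive weights contains a breakpoint, and each breakpoint lies in at most two such intervals. Thus the sequence has at most $2B+1$ terms.

This applies to $\alpha_1,\dots,\alpha_{k-1}$ in Lemma 2.2, and gives $k+1\le2B+3$. It also applies to the sorted ratios $Q/P$ of the NF solutions. These ratios are distinct, since for an NF solution of ratio $\alpha>0$ the optimal value of $\mathcal P(\alpha)$ equals $2Q$. □

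Call two tours *close* if their total costs differ by a positive amount at most $n\eta$ and their max-min distances differ by at most $\eta$. For each breakpoint in $J$, choose two distinct optimal tours. The breakpoint is *small* if they are close, and *large* otherwise.

By Lemma 2.1(ii), the differences in $P$ sum to at most $n$ over all breakpoints, and the differences in $Q$ sum to at most $1$. Hence
$$\#\{\text{large breakpoints}\}\le 2/\eta. \tag{2}$$

### 3.2 Counting small breakpoints

As in the isolation lemma [8], we fix all costs but one. The difficulty is that the value of a tour is not monotone in the remaining cost: raising its cheapest edge improves the tour when $\alpha<1$. Thus several values of that cost may produce a tie, and we have to bound their number.

Fix an edge $e$ and the costs of all other edges. Consider pairs $(\alpha,x)\in J\times(0,1]$ with $x$ different from every fixed cost. Let $\Gamma_e$ be the set of such pairs for which, when $c_e=x$, the problem $\mathcal P(\alpha)$ has close optimal tours $H\not\ni e$ and $H'\ni e$ satisfying one of the conditions

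- **(A)** $l(H')\le u(H)<x=u(H')$;
- **(B)** $x\in\{l(H'),u(H')\}$ and $l(H)-\eta\le x<l(H)$.

The set $\Gamma_e$ depends only on the fixed costs.

**Lemma 3.2.** *For every small breakpoint $\beta$, there is an edge $e$ with $(\beta,c_e)\in\Gamma_e$.*

*Proof.* Consider the intervals $[l,u]$ of the two chosen tours.

If their right ends coincide, their left ends differ by a positive amount at most $\eta$. Let $H'$ be the tour with the smaller left end and $e$ its cheapest edge. Then (B) holds.

If the intervals are disjoint, let $H'$ have the lower interval and let $e$ be its most expensive edge. Then
$$0<l(H)-u(H')\le \frac{P(H)-P(H')}{n}\le\eta,$$
so (B) holds.

Otherwise, the intervals meet and have different right ends. Let $H'$ have the larger right end and let $e$ be its most expensive edge. Then (A) holds.

In all cases $c_e\notin[l(H),u(H)]$, so $e\notin H$. □

Let $D_e$ be the largest number of fixed costs in a closed interval of length $\eta$.

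**Lemma 3.3.** *For all but finitely many $\alpha\in J$, at most $2D_e+3$ values $x$ satisfy $(\alpha,x)\in\Gamma_e$.*

*Proof.* We may assume that some tour avoids $e$. The tours avoiding $e$ have distinct total costs. Hence, for all but finitely many $\alpha$, exactly one of them minimizes $\alpha P+Q$ among these tours. Fix such an $\alpha$. This minimizer must be the tour $H$ in the definition of $\Gamma_e$. Neither $H$ nor its value $F$ depends on $x$.

Suppose that $x_1<x_2$ both satisfy (A), and let $H'$ be the second tour for $x_2$. Then $l(H')\le u(H)<x_1$. Lowering $c_e$ from $x_2$ to $x_1$ therefore preserves $l(H')$, does not increase $u(H')$, and decreases $P(H')$. The value of $H'$ falls below $F$, which contradicts the optimality of $H$ at $x_1$. So (A) accounts for at most one value.

For (B), deleting the fixed costs from $[l(H)-\eta,l(H))$ leaves at most $D_e+1$ intervals. On each of them, the family of tours in which $e$ is the most expensive edge does not change. The values of these tours are affine in $x$ with the common slope $\alpha+1$, so their minimum equals $F$ for at most one $x$. The same holds for the tours in which $e$ is cheapest, with slope $\alpha-1\ne0$. Since $H'$ is optimal, it attains one of these two minima. So (B) accounts for at most $2(D_e+1)$ values. □

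We now pass from a fixed weight to a fixed cost. Let $b_e(x)$ be the number of $\alpha$ with $(\alpha,x)\in\Gamma_e$.

**Lemma 3.4.** $\displaystyle\int_0^1 b_e(x)\,dx\le 12\,\eta L\,(2D_e+3)$.

*Proof.* Each point of $\Gamma_e$ has a witness $w=(H,H',\varepsilon)$, where $\varepsilon=1$ if $x=u(H')$ and $\varepsilon=-1$ if $x=l(H')$. Order the finitely many possible witnesses and assign each point to its first one. This partitions $\Gamma_e$ into semialgebraic, hence measurable, pieces.

On the piece of $w$, we have $P(H')=p+x$ and $Q(H')=q+\varepsilon x$ for constants $p,q$. The tie between $H$ and $H'$ reads
$$x=g_w(\alpha):=\frac{\alpha(P(H)-p)+Q(H)-q}{\alpha+\varepsilon}.$$
So the piece is the graph of $g_w$ over a measurable set $J_w\subseteq J$. On this set,
$$g_w'(\alpha)=\frac{P(H)-P(H')}{\alpha+\varepsilon}\neq0 .$$
If the piece is nonempty, $g_w$ is therefore a nonconstant linear fractional function, and is injective.

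The tours are close and $\alpha|P(H)-P(H')|=|Q(H)-Q(H')|$. Hence
$$|g_w'(\alpha)|\le\frac{\eta\min\{n,1/\alpha\}}{1-\alpha}\qquad(\alpha\in J_w).$$
By Lemma 3.3, almost every $\alpha$ lies in at most $2D_e+3$ of the sets $J_w$. A change of variables gives
$$\int_0^1 b_e(x)\,dx=\sum_w\int_{J_w}|g_w'(\alpha)|\,d\alpha\le(2D_e+3)\,\eta\int_0^{1-\gamma}\frac{\min\{n,1/\alpha\}}{1-\alpha}\,d\alpha .$$
Splitting the last integral at $1/2$ bounds it by $2(1+\ln n)+2\ln(1/\gamma)\le12L$. □

**Theorem 3.5.** *Let $G$ be any Hamiltonian graph, with independent costs whose densities on $[0,1]$ are bounded by $\varphi$. Algorithms 1 and 2 find the extreme NF solutions in*
$$O\big((m\varphi)^{2/3}\log^{1/3}(m\varphi)\big)$$
*iterations in expectation. The same bound holds for the expected number of NF solutions.*

*Proof.* Let $D\ge D_e$ be the largest number of costs in a closed interval of length $\eta$. Cover $[0,1]$ by at most $2/\eta$ intervals $[i\eta,(i+1)\eta)$, and let $X_i$ count the costs in the $i$th one. Then $D\le2\max_iX_i$. By independence, $\mathbb E[\exp X_i]\le\exp(2M\eta)$. Jensen's inequality yields
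$$\mathbb E[D]\le2\ln(2/\eta)+4M\eta=O(M\eta),$$
since $M\eta=(M/L)^{1/3}\ge1$ and $\ln(2/\eta)=O(L)$.

By Lemma 3.2, there are at most $\sum_e b_e(c_e)$ small breakpoints. Conditioned on the other costs, $c_e$ has density at most $\varphi$. Lemma 3.4 and (2) therefore give
$$\mathbb E[B]\le\frac2\eta+12M\eta L\,(2\,\mathbb E[D]+3)=O\Big(\frac1\eta+M^2\eta^2L\Big)=O(M^{2/3}L^{1/3}).$$
Lemma 3.1 completes the proof. □

## 4 NUMBER OF ITERATIONS IN THE WORST CASE

Let $n\ge131$ and $\theta\in\{-1,0,1\}$, and set
$$K=\Big\lfloor\frac{n-47}{42}\Big\rfloor\ge2,\qquad N=K^4,\qquad\kappa=\frac1{8n},\qquad\delta=n^{-8}.$$
Note that $\delta N^2\le42^{-8}$. We construct a complete instance $I^\theta$ whose Pareto-optimal solutions are
$$P_s=2n\big(1-\delta s+\delta^2(s^2+2\theta s)\big),\qquad Q_s=2\kappa(1+\delta s),\qquad s=0,\dots,N-1. \tag{3}$$
The sequence $P_s$ is strictly decreasing and $Q_s$ is strictly increasing.

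The cheapest edge of a tour will encode two base-$K$ digits of $s$, and the most expensive edge the other two. To obtain $s^2$ as a sum of edge costs, we repeat the digits along the tour so that any two of them meet on some edge. Tours in which the copies disagree will be dominated.

### 4.1 Construction of the instances

We use the cycle gadget of Noon and Bean [12] and the vertex splitting of Karp [5].

Take 14 *layers*, each a directed cycle $0\to1\to\dots\to K\to0$, together with a source and a sink. For $a,a'\in\{0,\dots,K-1\}$, add the following arcs, called *links*, where $a-1$ is taken modulo $K+1$:

- a link of rank $0$ from the source to vertex $a'$ of layer $1$;
- for $1\le k\le13$, a link of rank $k$ from vertex $a-1$ of layer $k$ to vertex $a'$ of layer $k+1$;
- a link of rank $14$ from vertex $a-1$ of layer $14$ to the sink.

To obtain an undirected graph $G_0$, replace each layer vertex $v$ by a path $v^-v^0v^+$ and each arc $(v,w)$ by the edge $v^+w^-$. The source and the sink are not split. Attach a pendant path with at least one edge to each of them, so that $G_0$ has $n-1$ vertices. This is possible because $42(K+1)+4\le n-1$.

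Finally, add a *hub* adjacent to every vertex. The edges introduced so far are *regular*. Every other pair of vertices is joined by an edge of cost $3$.

**Lemma 4.1.** *The tours using only regular edges correspond bijectively to the words $(a_1,\dots,a_{14})\in\{0,\dots,K-1\}^{14}$. The tour of a word enters layer $k$ at $a_k$, leaves it from $a_k-1$, and uses one link of each rank.*

*Proof.* Deleting the hub leaves a Hamiltonian path of $G_0$, whose ends must be the two vertices of degree one. This path uses both edges at every $v^0$. Read from the source, it therefore traverses each triple in the order $v^-,v^0,v^+$, and follows a directed Hamiltonian path.

Links only go forward, so each layer is visited in one piece along its cycle. If it is entered at $a_k$, it is left from $a_k-1$. Conversely, every word defines such a tour. □

Give the 14 positions the *types*
$$(t_1,\dots,t_{14})=(1,0\mid1,0\mid2,3\mid2,3\mid0,1\mid2,3\mid1,0).$$
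The bars separate seven *blocks*. Four blocks are *low*, with types $0$ and $1$, and three are *high*, with types $2$ and $3$. Each of the six pairs of distinct types occurs across exactly one bar.

Set $(\varepsilon_k,\omega_k)=(-1,1/4)$ for positions in low blocks and $(\varepsilon_k,\omega_k)=(1,1/3)$ for positions in high blocks. Define
$$y_k=a_kK^{t_k},\qquad \mu_k=-2n\delta(1-2\theta\delta)\,\omega_k-2\kappa\delta\,\varepsilon_k,$$
$$R_k=2y_ky_{k+1}+\tfrac13(y_k^2+y_{k+1}^2)\quad(k=2,4,\dots,12),\qquad R_0=R_{14}=0 .$$
A link of rank $k$ determines $a_k$ and $a_{k+1}$. Its cost is
$$\begin{cases}2+\varepsilon_k\kappa\big(1+2\delta(y_k+y_{k+1})\big)&\text{if $k$ is odd},\\[2pt] 2+\kappa/8+\mu_ky_k+\mu_{k+1}y_{k+1}+2n\delta^2R_k&\text{if $k$ is even},\end{cases}\tag{4}$$
where the terms $\mu_0y_0$ and $\mu_{15}y_{15}$ are omitted. All other regular edges cost $2$.

Links inside low blocks have costs in $[2-2\kappa,2-\kappa]$, and links inside high blocks have costs in $[2+\kappa,2+2\kappa]$. Since $|\mu_k|\le n\delta$, $y_k<N$ and $R_k\le3N^2$, the cost of a link of even rank is within $3n\delta N<\kappa/8$ of $2+\kappa/8$.

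All costs thus lie in $[3/2,3]$, so the triangle inequality holds. Multiplying the costs by $192n^{15}$ makes them integers and changes neither the optimal tours nor the ratios $Q/P$.

For $0\le s<N$, let $H_s$ be the tour of the word in which $a_k$ is the coefficient of $K^{t_k}$ in the base-$K$ expansion of $s$.

**Lemma 4.2.** *The tour $H_s$ has solution $(P_s,Q_s)$. Every other tour has $P>P_s$ and $Q\ge Q_s$ for some $s$. Moreover, $H_0$ is the only tour minimizing $Q$.*

*Proof.* A tour with an edge of cost $3$ also has an edge of cost $2$ at the hub. It therefore satisfies $Q\ge1>Q_0$ and $P\ge3+(n-1)(2-2\kappa)>2n=P_0$.

Now consider the tour of a word. The *value* of a block is the sum of its two numbers $y_k$. Let $s$ be the largest value of a low block plus the largest value of a high block, so that $0\le s<N$. Let $A=\sum_k\omega_ky_k$, which is the average value of the low blocks plus the average value of the high blocks. Let $R=\sum_{k\text{ even}}R_k\ge0$.

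The extreme edges of the tour are links of odd rank. From (4), we obtain
$$Q=2\kappa(1+\delta s)=Q_s,\qquad P=2n\big(1-\delta(1-2\theta\delta)A+\delta^2R\big).$$

If positions of equal type carry equal letters, the tour is $H_s$ and $A=s$. Each pair of types meets at one bar and each type occurs at three bars, so $R=s^2$. Hence $P=P_s$.

Otherwise, two low blocks or two high blocks have different integer values. Then $A\le s-1/4$, and
$$P-P_s\ge2n\delta\Big(\frac{1-2\delta}4-\delta N^2\Big)>0 .$$

Finally, $s=0$ forces all letters to be zero. □

### 4.2 Behavior of Algorithms 1 and 2

For $\alpha>0$, define
$$r(\alpha)=\frac1{2\delta}\Big(1-\frac{\kappa}{n\alpha}\Big)-\theta .$$

**Lemma 4.3.** *For $\alpha>0$, there is a number $C(\alpha)$ such that, for all $s$,*
$$\alpha P_s+Q_s=2n\alpha\delta^2\,(s-r(\alpha))^2+C(\alpha). \tag{5}$$
*If $\alpha=Q_s/(P_s-2n\delta^2\rho)$ with $0\le s<N$ and $0\le\rho\le3/2$, then $|r(\alpha)-(s-\theta)|<1/4$.*

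*Proof.* Equation (5) follows from (3) by completing the square. For the given $\alpha$, we have
$$\frac{\kappa}{n\alpha}=\frac{1-\delta s+\delta^2(s^2+2\theta s-\rho)}{1+\delta s},$$
and hence
$$r(\alpha)=s-\theta-\frac{\delta(3s^2+2\theta s-\rho)}{2(1+\delta s)} .$$
The last term has absolute value at most $3\delta N^2<1/4$. □

**Theorem 4.4.** *Let $n\ge131$ and $N=\lfloor(n-47)/42\rfloor^4$. Algorithm 1 performs exactly $N+1$ iterations on $I^{1}$, Algorithm 2 performs exactly $N+1$ iterations on $I^{-1}$, and $I^0$ has exactly $N$ NF solutions. The worst-case order of all three quantities is $\Theta(n^4)$, even for complete metric instances with polynomially bounded integer costs.*

*Proof.* By Lemma 4.2 and (5), the optimal tours of $\mathcal P(\alpha)$ for $\alpha>0$ are the $H_s$ whose index is nearest to $r(\alpha)$. Apply Lemma 4.3 with $\rho=0$. The unique optimal tour of $\mathcal P(Q_s/P_s)$ is $H_{s-\theta}$ if $0\le s-\theta<N$, and $H_s$ otherwise.

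For $\theta=0$, all $N$ solutions in (3) are therefore NF solutions. By Lemmas 2.1(i) and 4.2, there are no others.

For $\theta=1$, we have $r(1)>N$. Algorithm 1 thus computes $H_{N-1},H_{N-2},\dots,H_0,H_0$. It cannot stop earlier, because the ratios $Q_s/P_s$ are distinct and lie in $(0,1)$.

For $\theta=-1$, Algorithm 2 starts from $H_0$ by Lemma 4.2, and computes $H_0,H_1,\dots,H_{N-1},H_{N-1}$.

The matching upper bounds are in Lemma 2.2. □

*Remark 4.5.* The same counts occur for the Nash balanced assignment problem [9] on $K_{n,n}$. Replace each layer by $K$ disjoint edges $a^+a^-$ of cost $2$, with $a^+$ on the left. A link now joins $a^+$ in one layer to $(a')^-$ in the next, with the source on the left and the sink on the right. Pad with disjoint edges of cost $2$, and make the left end of one of them a hub, joined at cost $2$ to every right vertex. Give all remaining pairs cost $3$. Perfect matchings without edges of cost $3$ again correspond to words. They have $n$ edges, so the computations above are unchanged.

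### 4.3 A lower bound for other algorithms

An *oracle algorithm* is given $n$ and a list of at most $\binom n2$ numbers containing every edge cost. It has no other access to the instance than queries $\mathcal R(\lambda,q)$, which it may choose adaptively and at random. Each query returns an optimal tour together with the costs of its edges, or reports infeasibility. The algorithm must work however ties are broken. Algorithms 1 and 2 are of this kind.

**Theorem 4.6.** *Let $n\ge131$. Suppose that an oracle algorithm makes at most $T$ queries and, on every complete metric instance with $n$ vertices, outputs the max-min distance of the ENF solution with probability at least $1/2$. Then $T\ge(N-2)/6=\Omega(n^4)$. The same holds for BNF solutions.*

*Proof.* Take $\theta=1$ for ENF and $\theta=-1$ for BNF. For each $0\le j<N$, we hide one extra tour in $I^\theta$.

Add the 15 links of the word $(K,\dots,K)$, which were edges of cost $3$. Give each the cost of the link of the same rank in $H_j$, and then lower the cost of the new link of rank $0$ by $3n\delta^2$. Call this metric instance $I_j$.

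A path that enters a layer through a new link must leave it through a new link, and conversely. So exactly one new tour $H^*$ avoids the edges of cost $3$. Its solution is $(P_j-3n\delta^2,Q_j)$. The proof of Lemma 4.2 still shows that all tours other than $H^*$ and the $H_s$ are dominated by some $H_s$. One list serves for all $I_j$: the at most $13K^2+2K+2$ costs of $I^\theta$ and the $K$ possible lowered costs.

*The required output on $I_j$ is $Q_j$.* Let $\alpha=Q(H^*)/P(H^*)$. Lemma 4.3 with $\rho=3/2$ gives $r(\alpha)=j-\theta+\xi$ with $|\xi|<1/4$. Subtract $C(\alpha)$ from the objective and divide by $2n\alpha\delta^2$. Every $H_s$ then has value at least $\xi^2$, while $H^*$ has value $(\theta-\xi)^2-3/2<\xi^2$. So $H^*$ gives an NF solution.

By the proof of Theorem 4.4, the only other candidate is $H_0$ when $\theta=1$, and $H_{N-1}$ when $\theta=-1$. The claim follows from $P(H^*)<P_0$ and $Q_j\le Q_{N-1}$.

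*Each query excludes at most three indices $j$.* On $I^\theta$, answer every feasible query with a fixed optimal tour of the form $H_s$. We claim that this answer remains valid on $I_j$ whenever $|s-j|\ge2$.

This is clear if $\lambda=0$ or $Q_j>q$. Otherwise, all indices between $s$ and $j$ are feasible. The function
$$f(i)=\frac{\lambda P_i+(1-\lambda)Q_i}{2n\lambda\delta^2}$$
has second differences equal to $2$. By optimality of $s$, it does not decrease on the first step from $s$ towards $j$. Hence $f(j)\ge f(s)+2$, whereas $H^*$ has value $f(j)-3/2$. This proves the claim. Infeasible queries have $q<Q_0$, and they remain infeasible on $I_j$.

On $I_j$, let the oracle give the answer for $I^\theta$ whenever that answer is valid. Fix the random choices of the algorithm and run it on $I^\theta$ with the common list. For all but at most $3T$ indices $j$, the run on $I_j$ is identical, and its output is correct for at most one of these indices. Averaging over $j$ and the random choices gives $1/2\le(3T+1)/N$. □

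## 5 ALGORITHM FOR FINDING ONE NASH FAIRNESS SOLUTION

The lower bound of Theorem 4.6 depends on the solution being extreme. To find some NF solution, we can use the standard bisection for a fixed point of a monotone map on a finite chain (see, e.g., [4]). We bisect the possible values of $Q$ rather than the weights, so the number of steps does not depend on the size of the costs.

**Algorithm 3**

*Input:* An instance with positive costs, and a list of at most $\binom n2$ numbers containing every cost.
*Output:* A tour corresponding to an NF solution.

```
solve P(0) and let q_1 be its optimal value
let q_1 < ... < q_ν be the distinct values |c − c'| ≥ q_1, for c, c' in the list
a ← 1, b ← ν
repeat
    k ← ⌊(a + b)/2⌋
    p_k ← optimal value of R(1, q_k)
    solve P(q_k / p_k) to obtain a tour H
    if Q(H) > q_k then a ← k + 1
    if Q(H) < q_k then b ← k − 1
until Q(H) = q_k
return H
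```

**Theorem 5.1.** *For arbitrary positive costs, Algorithm 3 is an oracle algorithm that returns an NF solution after at most $8\log_2n-3$ queries.*

*Proof.* Define $p_k=\min\{P:(P,Q)\in S,\ Q\le q_k\}$ for every $k$. These numbers are positive and non-increasing, so the weights $q_k/p_k$ are strictly increasing.

Let $q_{\sigma(k)}$ be the max-min distance of an optimal solution of $\mathcal P(q_k/p_k)$, taking the returned one if $k$ is tested. By Lemma 2.1(ii), $\sigma$ is non-decreasing.

The conditions $a\le b$, $\sigma(a)\ge a$ and $\sigma(b)\le b$ hold initially. If $\sigma(k)>k$, then $k<b$ and $\sigma(k+1)\ge\sigma(k)\ge k+1$, so they are preserved. The case $\sigma(k)<k$ is symmetric. Hence the algorithm reaches an index with $\sigma(k)=k$ within $\lfloor\log_2\nu\rfloor+1$ rounds. Since $\nu\le n^4/8$, it makes at most $3+2\log_2\nu\le8\log_2n-3$ queries.

If $q_k=0$, the returned tour satisfies (1). Otherwise, the weight $q_k/p_k$ is positive. We then have $P(H)=p_k$, since a tour attaining $p_k$ would be strictly better if $P(H)>p_k$. Thus $H$ is optimal for $\mathcal P(Q(H)/P(H))$, and Lemma 2.1(i) applies. □

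## 6 CONCLUSION

We have shown that the $O(n^4)$ bound of [10] drops to $O(n^{4/3}\varphi^{2/3}\log^{1/3}(n\varphi))$ in expectation for independent costs with densities on $[0,1]$ bounded by $\varphi$. In the worst case, oracle algorithms need $\Theta(n^4)$ subproblems for an extreme NF solution, while $O(\log n)$ suffice for some NF solution. The lower bound counts subproblems and does not bound the running time of algorithms that read the whole cost matrix.

The proofs of Theorems 3.5 and 5.1 use only that all feasible sets have the same size $n\ge3$. They therefore also apply to assignments and spanning trees, with $O(\log m)$ queries in Theorem 5.1. We do not know whether the exponent $2/3$ in Theorem 3.5 is optimal, nor whether $\Omega(n^4)$ iterations can occur for points in the Euclidean plane.
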